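# What a sandpile integrator integrates - a midrange law for fast subthreshold inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

**The sandpile model of the neural integrator is a recurrent network of bistable neurons that occasionally switch state on their own. Its response to a constant subthreshold input is known. We ask what it computes when the input fluctuates. We consider subthreshold inputs that dwell near their extremes for many synaptic delays and return to them many times between spontaneous transitions. For a constant transition rate, we prove that the long-time motion in this limit depends only on the upper and lower envelopes of the input. The network is driven by their midpoint, the midrange, and the time average of the input drops out. The eye can therefore move against the mean velocity command. We obtain the equation of motion for every distribution of hysteresis widths with finite mean, allowing for weak mistuning. For Arrhenius transition rates at low noise, a nonzero midrange again sets the direction of motion of the tuned network, and we find the exponential order of the speed. Finally, for a constant transition rate and vanishing synaptic delay, we show that the intrinsic noise of a large tuned network obeys a midrange equation and is not Gaussian in the central-limit scaling.**

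## Introduction

A network that holds eye position by positive feedback must have that feedback finely tuned [1]. Bistable neurons or dendrites relax this requirement, at the price of a threshold below which inputs are not integrated [2, 3].

Nikitchenko and Koulakov [4] solved an all-to-all network of bistable neurons with a distribution of hysteresis widths, which they called a sandpile model. Its threshold equals the mean half-width $\bar\Delta$. They showed that spontaneous transitions, with time constant $\tau_h$, remove the threshold, and they derived an equation of motion for constant input (Eq. (29) of [4]).

Fluctuating inputs were studied later by Cain et al. [5]. They reduced the hysteretic integrator to one variable with a dead zone, in which subthreshold inputs have no effect. In magnetism, ensembles of thermally activated bistable units have been solved for prescribed fields [6], and interface creep under periodic forcing has been computed by averaging the constant-force velocity over a cycle [7]. None of these studies treats the feedback loop of [4] with both spontaneous transitions and a fluctuating drive.

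Here we ask which statistic of a fluctuating input this loop accumulates. One might expect the mean of the input, or the mean of the velocity that Eq. (29) of [4] assigns to it. For fast inputs both answers are wrong, and both can have the wrong sign.

We prove three results. First, take a constant transition rate and an input that oscillates between $u_{\min}$ and $u_{\max}$ inside $(-\bar\Delta,\bar\Delta)$, slowly compared with the synaptic delay and quickly compared with $\tau_h$. For the tuned network with the exponential width distribution of [4], the long-time eye velocity tends to

$$\frac{dE}{dt}=\frac{1}{\tau_h}\,\frac{u_{\max}+u_{\min}}{1-\max(u_{\max},-u_{\min})/\bar\Delta}.\qquad(1)$$

Theorem 1 gives the general law, which allows other width distributions, slowly varying envelopes and weak mistuning. Second, the envelopes also determine the direction and exponential order of the drift for Arrhenius rates at low noise, provided the midrange is nonzero (Theorem 2). Variable rates were left for future work in [4]. Third, with a constant rate and vanishing delay, the intrinsic noise of a large tuned network converges to a non-Gaussian process that depends on the widths only through $\bar\Delta$ (Theorem 3).

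## Model

A neuron has hysteresis position $\theta$ and half-width $\Delta$. As in [4], positions are spread uniformly, here over the whole line. Half-widths follow a probability distribution $\mu$ on $(0,\infty)$ with finite mean $\bar\Delta$.

Let all neurons receive a current $J(t)$. A neuron has a *forced* ON event whenever $J\ge\theta+\Delta$, and a forced OFF event whenever $J\le\theta-\Delta$. Between these thresholds it has *spontaneous* ON events at rate $\lambda(\theta+\Delta-J)$ and spontaneous OFF events at rate $\lambda(J-\theta+\Delta)$. Its state is the type of its most recent events.

We use two nonincreasing rate functions. The first is the constant $\lambda=1/(2\tau_h)$. The probability $h$ of being ON then obeys $\partial_t h=(1/2-h)/\tau_h$ in the bistable range, which is the kinetic equation solved in [4]. The second is the Arrhenius law of Section 3.

The activity of the neurons of half-width $\Delta$, and the total activity, are

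$$n_\Delta[J](t)=\int\big(h(\Delta,\theta,t)-\mathbf 1_{\theta<0}\big)\,d\theta,\qquad n[J]=\int n_\Delta[J]\,d\mu .$$

Only neurons with $|\theta-J|<\Delta$ are bistable, so

$$|n_\Delta[J](t)-J(t)|\le\Delta.\qquad(2)$$

The total current $I$ and the eye position $E$ satisfy

$$I(t)=E(t)+u(t),\qquad E(t)=\alpha\,n[I](t-\tau_s),\qquad t\ge0,\qquad(3)$$

with $I=0$ for $t<0$. Here $u$ is the external input, $\tau_s>0$ is the synaptic delay, and $\alpha>0$ equals one for perfect tuning. Currents are right-continuous with left limits. Equation (3) determines $I$ in successive steps of length $\tau_s$. We write $[x]_+=\max(x,0)$.

## Results

## 1. Fast inputs

### 1.1 Envelopes

We say that $u$ has *envelopes* $u_{\min}\le u_{\max}$ on $[0,T]$, with *accuracy* $\delta$ and *return time* $P$, if two conditions hold.

1. At all times, $u_{\min}-\delta\le u\le u_{\max}+\delta$.
2. Every block $[kP,(k+1)P]\subset[0,T]$ contains an interval of length $\tau_s/\delta$ on which $u\le u_{\min}+\delta$, and one of the same length on which $u\ge u_{\max}-\delta$.

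The envelopes may depend on time. No lower bound is placed on the fraction of time spent near them.

A fixed continuous or stepwise waveform of period $P$ qualifies, with $\delta\to0$ as $P/\tau_s\to\infty$. Bounded noise drawn independently from one distribution at each synaptic step also qualifies with probability tending to one, if $T/\tau_s$ grows at most polynomially in $P/\tau_s$. Indeed, for fixed $\delta$ a block fails with probability exponentially small in $P/\tau_s$.

The *midrange* and *amplitude* of the input are

$$c=\frac{u_{\max}+u_{\min}}2,\qquad a=\frac{u_{\max}-u_{\min}}2 .$$

For $a<\bar\Delta$ there is a unique $w\ge0$, depending continuously on $a$, with

$$\int\min(\Delta,w)\,d\mu=a.\qquad(4)$$

It satisfies $\int[w-\Delta]_+d\mu=w-a$ and $\int[\Delta-w]_+d\mu=\bar\Delta-a$. One may think of $w$ as the input amplitude after amplification by the feedback.

### 1.2 Comparison of currents

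We will bound the solution of (3) by explicit trial currents, using a version of Middleton's no-passing rule [8].

**Lemma 1.** *If $J\ge0$ for $t<0$, and $J(t)\ge\alpha\,n[J](t-\tau_s)+u(t)$ on $[0,T]$, then $I\le J$ on $[0,T]$. Reversing the sign of $u$ reverses the sign of $I$.*

*Proof.* Since $\lambda$ is nonincreasing, two ordered currents can be coupled so that the larger one has every ON event of the smaller one and no additional OFF events. Thus $n$ is monotone in the history of the current. The first claim follows by induction over steps of length $\tau_s$. Exchanging ON with OFF and $\theta$ with $-\theta$ gives $n[-J]=-n[J]$, which proves the second. ∎

### 1.3 The trial current

In each block choose a half-open interval of length $\tau_s/\delta$ on which $u\le u_{\min}+\delta$, and call it a *dip*. In blocks at negative times, place the dips arbitrarily. Let $\psi$ fall linearly from $1$ to $-1$ across each dip, and let $\psi=1$ elsewhere. Every interval of length $2P$ before time $T$ contains a whole dip. We take

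$$J(t)=Y(t)+w(t)\psi(t),\qquad(5)$$

where $Y$ is a slow trend. Adding a fast correction to a slow test function is a standard device in homogenization [9].

The next lemma reduces the feedback problem to the calculation of a lag $\ell_\Delta$ for neurons driven by the known current (5). All $o(1)$ terms are uniform in $t\in[0,T]$.

**Lemma 2.** *Consider a limit in which $\delta\to0$, $w$ stays bounded, and $Y$ and $w$ change by $o(1)$ in time $\tau_s$. Suppose that for each $\Delta$*

$$n_\Delta[J](t-\tau_s)\le Y(t)+[w(t)-\Delta]_+-\ell_\Delta(t)+o(1),\qquad(6)$$

*where $|\ell_\Delta|\le[\Delta-w]_+$. Then*

$$n[J](t-\tau_s)+u(t)\le J(t)+c(t)-\int\ell_\Delta(t)\,d\mu+o(1).\qquad(7)$$

*Proof.* By (2), the error in (6) can be taken at most $2\Delta$ plus a constant. Its integral over $\mu$ is therefore $o(1)$ by dominated convergence.

Outside the dips, $J=Y+w$ and $u\le c+a+\delta$. Integrating (6) gives $n\le J-a-\int\ell_\Delta d\mu+o(1)$, and (7) follows.

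Inside a dip, $u\le c-a+\delta$. Since $\psi(t-\tau_s)\le\psi(t)+2\delta$, we have $J(t-\tau_s)\le J(t)+o(1)$. Use (2) for $\Delta\le w$. For $\Delta>w$, use (6) together with $Y\le J+w$. In both cases

$$n_\Delta[J](t-\tau_s)\le J(t)+\min(\Delta,w)-\ell_\Delta+o(1).$$

Integrating and using (4) gives (7) again. ∎

## 2. Constant transition rate

### 2.1 The equation of motion

Define $F_w(0)=0$ and, for $v\ne0$,

$$F_w(v)=\frac v2\int\Big(1-e^{-2[\Delta-w]_+/|v|}\Big)d\mu
=\operatorname{sgn}(v)\int\!\!\int_0^\infty e^{-s}\min\Big([\Delta-w]_+,\frac{|v|s}2\Big)ds\,d\mu.\qquad(8)$$

The second form shows that $F_w$ is odd, continuous and increasing, with range $(a-\bar\Delta,\bar\Delta-a)$. Its derivative is positive and nonincreasing in both $|v|$ and $w$. Hence $F_w^{-1}$ is locally Lipschitz, locally uniformly in $w$.

We show that on long time scales the eye obeys

$$(1-\alpha)E+F_w\Big(\tau_h\frac{dE}{dt}\Big)=\frac{u_{\max}+u_{\min}}2.\qquad(9)$$

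**Theorem 1.** *Let $\lambda=1/(2\tau_h)$. Fix a real number $\gamma$ and continuous functions $u_{\min}\le u_{\max}$ on $[0,1]$. Suppose that*

$$F_{w(\zeta)}\big(x'(\zeta)\big)=c(\zeta)-\gamma x(\zeta),\qquad x(0)=0,$$

*has a solution on $[0,1]$ that stays subthreshold, meaning $a+|c-\gamma x|<\bar\Delta$. Set $\alpha=1-\gamma\tau_h/T$. Let $u$ be any input with envelopes $u_{\min}(t/T)$ and $u_{\max}(t/T)$, accuracy $\delta$ and return time $P$. As $\delta$, $P/\tau_h$ and $\tau_h/T$ tend to zero,*

$$\sup_{0\le t\le T}\Big|\frac{\tau_h}{T}E(t)-x(t/T)\Big|\to0,$$

*uniformly over all such inputs.*

*Proof.* Take $\tau_h=1$, so that $\tau_s\le\delta P\to0$. For small $\eta>0$, let $y$ solve

$$F_w(y')=c-\gamma y+\eta,\qquad y(0)=\eta.\qquad(10)$$

By the Lipschitz property above, $y$ exists on $[0,1]$ and tends uniformly to $x$ as $\eta\to0$. Fix $\eta$. Extend $y$ to a $C^1$ function that is at least $\eta/2$ for $\zeta\le0$ and constant for $\zeta\le-1$. Extend $w$ by a constant. In (5) use the trend $Y(t)=Ty(t/T)$ and the amplitude $w(t/T)$. For large $T$ we have $J\ge0$ at negative times.

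Fix $t$ and put

$$t'=t-\tau_s,\qquad v=y'(t/T),\qquad w=w(t/T),\qquad r=\Delta-w,\qquad z=\theta-Y(t).$$

Uniformly in $t$ and in bounded $q\ge0$,

$$J(t'-q)=Y(t)-vq+w\,\psi(t'-q)+o(1).\qquad(11)$$

The spontaneous events can be generated by a clock that rings at rate one, with a fair coin tossed at each ring. The coin sets the state if the neuron is bistable at that moment. Condition on the last ring before $t'$ having occurred at $t'-s$. The age $s$ has density $e^{-s}$. The neuron can be ON at $t'$ in only two ways.

(A) It was forced ON at some time $t'-q$, with $q\le s$, and was not forced OFF afterwards. By (11), $z\le-r-vq+o(1)$. If $q\le2P$, this gives $z\le-r+o(1)$. Otherwise the neuron has survived a dip within $2P$ of $t'$, so also $z\le r+o(1)$. In either case $z\le z_A+o(1)$, where

$$z_A=\max\big\{-r,\ \min(r,\,[-v]_+s-r)\big\}.$$

(B) The coin showed ON and no forced event has occurred since. The neuron has then survived dips within $2P$ of both ends of $[t'-s,t']$. Hence $z\le z_B+o(1)$, where $z_B=r-[v]_+s$.

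Averaging over the coin, the conditional value of $n_\Delta[J](t')-Y(t)$ is at most $o(1)$ plus

$$\frac{z_A+\max(z_A,z_B)}2=\begin{cases}-r,& r\le0,\\[2pt] -\operatorname{sgn}(v)\min(r,|v|s/2),& r>0.\end{cases}$$

Bound (2) also holds conditionally, so we may average over $s$ by dominated convergence. This proves (6), with $\int\ell_\Delta d\mu=F_w(v)$.

By (2), $\alpha\,n[J](t')=n[J](t')-\gamma y(t/T)+o(1)$. Lemma 2 and (10) now give

$$\alpha\,n[J](t-\tau_s)+u(t)\le J(t)-\eta+o(1).$$

Lemma 1 therefore eventually applies, and $E(t)\le Ty(t/T)+O(1)$. Letting $\eta\to0$ proves the upper bound. The same argument applied to $-u$ proves the lower bound. No estimate depended on the choice of input. ∎

### 2.2 Exponential distribution of widths

For the distribution used in [4], equation (4) gives $e^{-w/\bar\Delta}=1-a/\bar\Delta$. Conditionally on $\Delta>w$, the excess $\Delta-w$ is again exponential with mean $\bar\Delta$. Equation (9) becomes

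$$(1-\alpha)E+\frac{(\bar\Delta-a)\,\tau_h\dot E}{2\bar\Delta+\tau_h|\dot E|}=c.\qquad(12)$$

At $a=0$ this is Eq. (29) of [4] in the limit of small delay and mistuning. Fluctuations change it in two ways: the input is replaced by its midrange, and the resistance to motion is multiplied by $1-a/\bar\Delta$. Setting $\alpha=1$ and solving for $\dot E$ gives (1).

For example, let $\alpha=1$, and let the input equal $0.6\bar\Delta$ for a tenth of each cycle and $-0.2\bar\Delta$ for the rest.

| Rule | Predicted $\tau_h\dot E/\bar\Delta$ |
|---|---|
| Constant-input law applied to the mean input | $-0.27$ |
| Cycle average of the constant-input velocity | $-0.15$ |
| Dead zone with threshold $\bar\Delta$ | $0$ |
| Theorem 1 | $+1$ |

## 3. Arrhenius transition rates

A constant rate is an idealization, since a neuron should switch more readily near its threshold. We therefore consider the opposite extreme,

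$$\lambda(d)=e^{-U(d)/\kappa}.$$

Here $d$ is the distance to the threshold, $\kappa$ is the noise level, and time is measured in units of the attempt time. The barrier $U$ is any continuous, strictly increasing function with $U(0)=0$.

Let the envelopes be constant, with $c>0$ and $a+c<\bar\Delta$. The case $c<0$ follows by symmetry. The function

$$H(d)=\int[\Delta-w-d]_+\,d\mu$$

starts at $\bar\Delta-a$, tends to zero, and decreases strictly while it is positive. So there is a unique $d_*>0$ with $H(d_*)=c$.

**Theorem 2.** *Let $\alpha=1$ and fix $\tau_s$. For each $\kappa$, let $u$ have these envelopes on $[0,\infty)$, with $\delta\to0$ and $\kappa\ln P\to0$ as $\kappa\to0$. If $0<d_1<d_*<d_2$, then for all small $\kappa$*

$$e^{-U(d_2)/\kappa}\le\liminf_{t\to\infty}\frac{E(t)}t\le\limsup_{t\to\infty}\frac{E(t)}t\le e^{-U(d_1)/\kappa}.$$

*Proof.* Fix $d>0$ and a sign $\sigma=\pm1$. Put $v=e^{-U(d)/\kappa}$, so that $vP\to0$. In (5) take

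$$Y(t)=\sigma\max(vt,-1/\kappa)+1/\kappa+w.$$

Then $J\ge0$ at negative times. Write $t'=t-\tau_s$, $r=\Delta-w$, $z=\theta-Y(t')$ and $D(q)=Y(t')-Y(t'-q)$.

At time $t'-q$, the distance to the ON threshold is at least $r+z+D(q)$. During the last $\tau_s$ of a dip, the distance to the OFF threshold is at most $r-z-D(q)+2\delta w$.

We claim that $h\to0$ at time $t'$, uniformly in $t$, for each fixed

$$z>[-r]_+-\sigma[r-d]_+.\qquad(13)$$

It suffices to find $L$ such that, with probability tending to one, $[t'-L,t']$ contains an OFF event and no ON event.

*Case $z>0$.* By (13), $[r-z]_+<r+z$. If $\sigma=-1$, also $[r-z]_+<d$. Choose $b_1<b<b_2$ strictly between $[r-z]_+$ and $r+z$, with $b<d$ if $\sigma=-1$. Put $L=e^{U(b)/\kappa}$.

For $q\le L$ we have $D(q)\ge-o(1)$, because $Y$ is nondecreasing when $\sigma=1$ and $vL\to0$ when $\sigma=-1$. The ON distance thus exceeds $b_2$ throughout, and an ON event has probability at most $Le^{-U(b_2)/\kappa}\to0$. The OFF distance is below $b_1$ for a time $\tau_s$ in each dip. The probability of no OFF event is therefore at most

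$$\exp\big(-(L/P-2)\,\tau_s\,e^{-U(b_1)/\kappa}\big)\to0.$$

*Case $z\le0$.* Now (13) forces $\sigma=1$ and $r+z>d$. Put $L=(r-z+1)/v$. For small $\kappa$, $D(q)=vq$ on $[0,L]$, so a dip within $2P$ of $t'-L$ forces the neuron OFF. An ON event has probability at most $Le^{-U(r+z)/\kappa}\to0$.

This proves the claim. Since $h=0$ for $z\ge\Delta+w$, dominated convergence in $z$ gives (6) with $\ell_\Delta=\sigma[r-d]_+$. By Lemma 2,

$$n[J](t-\tau_s)+u(t)\le J(t)+c-\sigma H(d)+o(1).$$

Take $\sigma=1$ and $d=d_1$. Then $c-H(d_1)<0$, and Lemma 1 gives the upper bound. Next apply the construction to $-u$, whose midrange is $-c$, with $\sigma=-1$ and $d=d_2$. Then $-c+H(d_2)<0$, which gives the lower bound. ∎

For exponential widths and $U(d)=d$, the speed is

$$\Big(\frac{c}{\bar\Delta-a}\Big)^{(\bar\Delta+o(1))/\kappa}.$$

Averaging the constant-input speed over a cycle would put $(a+c)/\bar\Delta$ inside the parentheses. For $a>0$, this overestimates the speed by a factor exponential in $1/\kappa$.

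## 4. Noise in a finite network

A finite network fluctuates even without input. We return to the constant rate, with $\tau_h=1$, perfect tuning and $u=0$.

Place the neurons at the points of a Poisson process of intensity $N\,d\mu\,d\theta$, with independent spontaneous events. About $2\bar\Delta N$ of them are bistable at zero current. At time zero, a uniformly chosen half of these, rounded down, are ON. The current $I(t)=E(t)$ is $1/N$ times the net number of neurons switched ON during $(0,t-\tau_s]$, and is zero for $t\le\tau_s$.

For a function $X$ that vanishes at negative times, and a random duration $S>0$, define

$$\mathcal M_S[X](t)=\frac12\,\mathbb E_S\Big(\sup_{[t-S,t]}X+\inf_{[t-S,t]}X\Big).$$

We write $\mathcal M$ when $S$ is exponential with mean one. Let $W$ be a standard Brownian motion, and let $dZ=-Z\,dt+\sqrt{\bar\Delta}\,dW$ with $Z(0)=0$.

**Theorem 3.** *As $N\to\infty$ and $\tau_s\to0$, the process $\sqrt N\,E$ converges in law, uniformly on bounded intervals, to the unique continuous solution of*

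$$X=Z+\mathcal M[X].\qquad(14)$$

*The quadratic variation of $X$ is $\bar\Delta t$. With $G$ denoting Catalan's constant,*

$$\lim_{t\to0}\frac{\operatorname{Var}X(t)}{\bar\Delta t}=1+2G+\frac{\pi^2}8=4.0656\ldots\qquad(15)$$

*For all sufficiently small $t>0$, $X(t)$ is not Gaussian.*

For a monotone current, which is the case solved in [4], the midrange over a window equals the mean of the two end values. Making this replacement in (14) gives a linear equation with solution $2\sqrt{\bar\Delta}\,W$, a Gaussian diffusion of the kind familiar in attractor networks [10]. That approximation overstates the quadratic variation by a factor of four, although its short-time variance is off by less than 2%.

*Proof of convergence.* Appendix A shows that (14) has a unique solution that is stable under perturbation. Fix a horizon $t_1$ and put $X_N=\sqrt N\,I$.

Give neuron $i$ a stationary clock with coins, as in Section 2. Let $S_i(t)$ be the age of its last ring and $\xi_i(t)\in\{0,1\}$ the coin of that ring. For the initially bistable neurons, replace the coins in force at time zero by their prescribed states.

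First hold the current at zero. The bistable neurons then flip independently at rate $1/2$ and form an Ehrenfest urn. Let $Z_N(t)$ be their net change since time zero, divided by $\sqrt N$. The classical diffusion limit of this urn [11] says that $Z_N$ converges in law to $Z$.

Now restore the current, keeping the same clocks and coins. Suppose that $|X_N|\le A$ up to time $t$. Put $y_i^\pm=\sqrt N(\theta_i\pm\Delta_i)$. Each of these two families is a Poisson process of intensity $\sqrt N$ on the line. Restoring the current changes the state of neuron $i$ as follows, with extremes taken over $[t-S_i(t),t]$.

- If neither $y_i^+$ nor $y_i^-$ lies in $[-A,A]$, there is no change.
- If only $y_i^+$ does, the change is $(1-\xi_i)(\mathbf 1\{y_i^+\le\sup X_N\}-\mathbf 1\{y_i^+\le0\})$.
- If only $y_i^-$ does, the change is $\xi_i(\mathbf 1\{y_i^-<\inf X_N\}-\mathbf 1\{y_i^-<0\})$.
- The expected number of neurons for which both do is at most $2A\sqrt N\,\mu(\Delta\le A/\sqrt N)=o(\sqrt N)$.

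On $[-A,A]\times[0,\infty)$ consider the measures

$$\nu_t^+=N^{-1/2}\sum_i(1-\xi_i(t))\,\delta_{(y_i^+,S_i(t))},\qquad \nu_t^-=N^{-1/2}\sum_i\xi_i(t)\,\delta_{(y_i^-,S_i(t))}.$$

At fixed $t$, their masses on any rectangle converge in probability to that of $\frac12e^{-s}dy\,ds$. This follows from Chebyshev's inequality: given positions and clocks, distinct coins have nonpositive covariances and means tending to $1/2$.

The convergence is uniform in $t\le t_1$. Indeed, between neighboring points of a time grid of mesh $\epsilon$, ages change by at most $\epsilon$ and coins stay fixed, except for the $O(\epsilon\sqrt N)$ relevant neurons whose clocks ring. It is also uniform over regions bounded by the graph of a monotone function of $s$, since such a graph crosses only $O(k)$ cells of a $k\times k$ grid with cells of equal limiting mass.

The supremum and infimum over $[t-s,t]$ are monotone in $s$. Summing the changes listed above therefore gives

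$$X_N(t+\tau_s)=Z_N(t)+\mathcal M[X_N](t)+e_N(t),\qquad(16)$$

where $|e_N(t)|\le\varepsilon_N(A)$ as long as $|X_N|\le A$, and $\varepsilon_N(A)\to0$ in probability.

To remove the bound $A$, fix $K$ and set $A=4K(1+t_1)$. Suppose that $\sup|Z_N|\le K-1$ and $\varepsilon_N(A)\le1$. Induction over steps of length $\tau_s$, using inequality (17) below, gives $|X_N(t)|\le4K(1+t)\le A$ on $[0,t_1]$. The probability of this event tends to one as $N\to\infty$ and then $K\to\infty$. Thus $e_N\to0$ uniformly in probability. Skorokhod's representation theorem and Lemma 3 complete the proof. ∎

The remaining assertions of Theorem 3 are proved in Appendix B.

## 5. Experimental predictions

In the regime of Theorem 1, the model makes three predictions that distinguish it from a linear integrator.

First, a rapid subthreshold velocity command with zero mean and unequal peaks should make the eye drift toward the larger peak. For weak commands the drift is proportional to the amplitude. Rectification by a smooth nonlinearity would begin at second order.

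Second, changing the duty cycle of a square-wave command at fixed peak values should leave the drift unchanged.

Third, a symmetric vibration should increase the leak. For $\alpha<1$, linearizing (9) at $c=0$ gives

$$\tau_{\rm leak}=\frac{\tau_h}{2(1-\alpha)}\,\mu(\Delta>w).$$

This is the leak time of [4], multiplied by the fraction of half-widths that exceed $w$. For exponential widths the factor is $1-a/\bar\Delta$.

## Discussion

The midrange appears because a bistable neuron records whether its threshold has been reached, and at a constant transition rate it does not record for how long. Between spontaneous transitions, one edge of the bistable population stores the largest current, and the other edge stores the smallest. The feedback adds the two records.

The resetting of narrow units by an alternating field is familiar from the Preisach theory of magnetism [12]. Here it determines the amplification (4), while the surviving wide units determine the drift.

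Several questions remain open. Our results are asymptotic and give no rate of convergence. With $\tau_s\approx0.1$ s and $\tau_h$ of a few seconds, as estimated in [4], the required separation of time scales is only modest. We treated constant rates and very steep rates; between them, the drift may depend on more than the envelopes. Finally, Theorem 3 concerns times of order $\tau_h$, and we have not determined a long-time diffusion coefficient.

## Conclusion

For fast subthreshold inputs and a constant transition rate, the sandpile integrator is driven by the midrange of its input and obeys (9). A nonzero midrange also sets the direction of drift for Arrhenius rates at low noise. At a constant rate and vanishing delay, the same dependence on extremes makes the intrinsic noise of a large tuned network non-Gaussian.

## Appendix A

Here we solve the midrange equation. For $S=\infty$ it is a case of the equation of doubly perturbed Brownian motion, whose solvability was settled by Davis [13]; see also [14]. We need finite memory and a vanishing delay, and use the method of half-relaxed limits [15]. Forcings and solutions are defined up to time $t_1$ and vanish at negative times.

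**Lemma 3.** *Let $S\in(0,\infty]$ satisfy $\mathbb E\min(S,1)\ge1/2$, and let $f$ be continuous with $f(0)=0$. Then $X=f+\mathcal M_S[X]$ has exactly one continuous solution, and $|X(t)|\le4(1+t)\sup|f|$. Suppose that uniformly bounded functions $X_j$ satisfy*

$$X_j(t)=f_j(t)+\mathcal M_S[X_j](t-\tau_j),$$

*where $0\le\tau_j\to0$ and $f_j\to f$ uniformly. Then $X_j\to X$ uniformly.*

*Proof.* The operator $\mathcal M_S$ is monotone and odd. For $\beta(t)=4K[1+t]_+$ and $t,\tau\ge0$,

$$\mathcal M_S[\beta](t-\tau)\le\beta(t)-2K\,\mathbb E\min(S,1)\le\beta(t)-K.\qquad(17)$$

If $\tau_j>0$ and $|f_j|\le K$, the delayed equation can be solved step by step, and (17) gives $|X_j|\le\beta$.

For any sequence as in the lemma, let $\overline X(t)$ and $\underline X(t)$ be the upper and lower limits of $X_j(t')$ as $j\to\infty$ and $t'\to t$. They are upper and lower semicontinuous, respectively.

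Choose a subsequence and times $t_j\to t$ with $X_j(t_j)\to\overline X(t)$, and consider the windows $[t_j-\tau_j-s,\,t_j-\tau_j]$. The upper limit of $\sup X_j$ over these windows is at most $\sup_{[t-s,t]}\overline X$. The upper limit of $\inf X_j$ is at most $\inf_{(t-s,t)}\overline X$, which equals $\inf_{[t-s,t]}\overline X$ by upper semicontinuity. Fatou's lemma and the symmetric argument give

$$\overline X\le f+\mathcal M_S[\overline X],\qquad \underline X\ge f+\mathcal M_S[\underline X].\qquad(18)$$

Suppose that $\overline X-\underline X$ has a positive maximum $m$, and let $t$ be the first time it is attained. On every window $[t-s,t]$,

$$\sup\overline X\le\sup\underline X+m,\qquad \inf\overline X\le\inf\underline X+m.$$

By (18), both are equalities for some $s>0$. If $s=\infty$, use the window $[-1,t]$.

At any point where $\overline X$ attains its maximum on this window, the first equality gives $\overline X-\underline X\ge m$. That point must be $t$, and so $\sup\underline X=\underline X(t)$. Similarly, the second equality shows that $\underline X$ attains its minimum at $t$ and nowhere else. A function cannot have both its maximum and its only minimum at the same point of an interval. Hence $\overline X=\underline X$.

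The sequence therefore converges uniformly to a continuous solution. Taking $f_j=f$ and $\tau_j>0$ proves existence and the bound. Alternating two solutions, with $\tau_j=0$, proves uniqueness. ∎

## Appendix B

Here we finish the proof of Theorem 3.

*Quadratic variation.* Let $M(t)=\int_0^\infty e^{-s}\max_{[t-s,t]}X\,ds$. The function

$$e^tM(t)-\int_{-\infty}^te^qX(q)\,dq=\int_{-\infty}^te^q\Big(\max_{[q,t]}X-X(q)\Big)dq$$

is nondecreasing, so $M$ has locally finite variation. The same holds with the minimum in place of the maximum. By (14), $X$ has the quadratic variation of $Z$, which is $\bar\Delta t$.

*Short times.* For $\epsilon\le1$ and $t\le1$, put $X^\epsilon(t)=X(\epsilon t)/\sqrt{\epsilon\bar\Delta}$, and define $Z^\epsilon$ likewise. Then $X^\epsilon=Z^\epsilon+\mathcal M_{S/\epsilon}[X^\epsilon]$, and $Z^\epsilon$ converges in law to $W$.

Lemma 3 gives $\sup|X^\epsilon|\le8\sup|Z^\epsilon|$, so the fourth moments are bounded. Replacing $S/\epsilon$ by $\infty$ changes the equation by at most $2\epsilon\sup|X^\epsilon|$. By Lemma 3 again, $X^\epsilon$ converges in law, together with its second moments, to the solution of $X^0=W+\mathcal M_\infty[X^0]$.

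This solution is $X^0=W+R$, where

$$W^*(t)=\max_{[0,t]}|W|,\qquad R(t)=\int_0^t\operatorname{sgn}(W)\,dW^*.$$

Indeed, $R+W^*$ is nondecreasing, lies above $W+R$, and increases only when it equals $W+R$. It is therefore the running maximum of $W+R$. Likewise $R-W^*$ is the running minimum, so the running midrange is $R$.

*Variance.* Let $\vartheta_r$ be the first time that $|W|=r$, and let $\sigma_r$ be the sign of $W$ at that time. Then $R(t)=\int_0^{W^*(t)}\sigma_r\,dr$. Optional stopping of $e^{-t/2}\cosh W$ and $e^{-t/2}\sinh W$ gives, for $q<r$,

$$\mathbb E\,e^{-\vartheta_r/2}=\frac1{\cosh r},\qquad \mathbb E\big(\sigma_q\sigma_re^{-\vartheta_r/2}\big)=\frac{\tanh q}{\sinh r}.$$

Evaluate $W^*$ and $R$ at an independent exponential time of mean two. By Brownian scaling,

$$\mathbb E\,W^*(1)^2=\int_0^\infty\frac{r\,dr}{\cosh r}=2G,\qquad \mathbb E\,R(1)^2=\int_0^\infty\frac{\ln\cosh r}{\sinh r}\,dr=\frac{\pi^2}8.$$

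Integration by parts gives $2\,\mathbb E[W(1)R(1)]=2\,\mathbb E\int_0^1W\,dR=\mathbb E\,W^*(1)^2$. All means vanish by symmetry. Thus $\operatorname{Var}X^0(1)=1+2G+\pi^2/8$, which proves (15).

*Non-Gaussianity.* Since $|X^0(1)|\le2W^*(1)$, we have $\Pr(|X^0(1)|>x)\le2e^{-x^2/8}$. A Gaussian variable with this tail has variance at most four, so $X^0(1)$ is not Gaussian. Limits of Gaussian laws are Gaussian. Hence $X(t)$ is not Gaussian for any sufficiently small $t>0$. ∎
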